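\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}

\begin{document}
\title{Finite Monitors and Petri Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A monitor is a finite automaton which watches a running system, never gives a wrong verdict about a property, and can always still be led to some verdict. We ask whether a monitor exists when the system is known, has infinitely many states, and is only partially visible.

We prove that this is decidable for labelled Petri nets, silent transitions included, and $\omega$-regular properties of their transition sequences. A monitor can be computed whenever there is one. Finite memory is what makes the problem decidable: if the observer may have infinitely many states, then the same question is undecidable already for two counters. For population protocols it follows that one can decide whether a single finite automaton determines an $\omega$-regular property almost surely for all population sizes.

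The proof shows that the absence of a monitor always has a finite certificate, which can be checked with the separability algorithm of Keskin and Meyer. The problem is Ackermann-hard, and we obtain no complexity upper bound. It becomes undecidable for nets with resets and for deterministic pushdown systems.
\end{abstract}

\section*{Introduction}

In runtime verification an observer is attached to a running system. It may announce $\top$ (the property will hold), announce $\bot$ (it will fail), or keep waiting. Following Pnueli and Zaks \cite{PZ06}, one requires that announcements are never wrong and that an announcement always remains possible.

Diekert, Muscholl and Walukiewicz \cite{DMW15} make a further requirement part of their definition: a \emph{monitor} has finitely many states. Three observations from their note are our starting point. First, finiteness is a real restriction as soon as one leaves the regular world. Second, monitorability is relative to an ambient space, so much so that one unused letter makes every language monitorable. Third, a monitor becomes a synchronizing automaton when its two verdicts are identified. Hence a single word forces a verdict, whatever has happened before. They trace this last fact back to Staiger \cite{Sta76}.

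The second observation suggests taking the runs of a model of the system as the ambient space. Unused letters are then irrelevant, and the model may supply the knowledge needed to settle even a property like ``infinitely many $a$'s''. This is known as monitoring under assumptions, see \cite{HS20,CTT21,Bol26}, and \cite{SZF11} for stochastic systems. For a finite model and a regular property, a subset construction gives the best possible observer, and it is finite. If the model has unbounded counters or arbitrarily many processes, then the best observer is in general infinite. The first observation now turns into an algorithmic question: \emph{is there a finite one?}

We show that this question is decidable for Petri nets and $\omega$-regular properties of their transition sequences (Theorem~\ref{thm:omega}). The monitor sees labels only. Different transitions may carry the same label, and transitions may be silent. The result follows from a more general one, in which success and failure are Presburger sets of configurations, at least one of which always stays reachable (Theorem~\ref{thm:main}). That version also covers deadlocks, and almost sure monitoring of population protocols (Theorem~\ref{thm:pop}).

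One might expect that asking for finite memory makes the problem harder. For deterministic pushdown systems it does. For Petri nets the opposite happens (Section~\ref{sec:lower}):
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
Existence of & any observer & a finite monitor\\ \hline
labelled Petri nets & undecidable & decidable\\
deterministic pushdown systems & decidable & undecidable
\end{tabular}
\end{center}

Our question has the form ``is there an automaton such that every run has a continuation with a verdict?''. We know of no earlier decision procedure for it on Petri nets, although its parts have been studied separately. Diagnosability of Petri nets is decidable \cite{BHSS18}, but there the memory is unrestricted and every faulty run must be detected. The home-space problem \cite{JL24} asks whether every run can be continued into a set, but the set is given. Factor universality of Petri net languages \cite{CHZ18} corresponds to a single verdict and the ambient space $\Sigma^\omega$. The closest work is on regular separability, which asks for a finite automaton that tells two Petri net languages apart. After partial results \cite{CZ20} and a solution for B\"uchi acceptance \cite{BMZ23}, it was proved decidable by Keskin and Meyer \cite{KM24}. We use their theorem as a subroutine. Conversely, separability is a special case of our general problem (Remark~\ref{rem:sep}).

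The proof starts from the third observation above. On an infinite system there need not be one word which forces a verdict from everywhere. However, the configurations embed in a compact space, and such a word exists near each point of that space which lies in a finite bottom component. We then show that, if there is no monitor, the failure is visible on a single cycle of two synchronized copies of the net. Here we borrow the twin construction from diagnosis \cite{JHCK01}, and the ordering and amalgamation of runs from Jan\v{c}ar \cite{Jan90} and Leroux \cite{Ler12}, see also \cite{LS15}. The main difficulty is to find one cycle which defeats all finite automata at once.

\section{Preliminaries}\label{sec:prelim}

A \emph{system} $\cS$ is a labelled vector addition system with states. It has a finite set $Q$ of states, $d$ counters, a finite set $T$ of transitions, an initial configuration $c_0$, and a labelling $\lambda:T\to\Sigma\cup\{\varepsilon\}$. A \emph{configuration} is an element of $Q\times\N^d$. Each $t\in T$ has a source state $p$, a target state $q$, and vectors $\pre(t),\post(t)\in\N^d$. It is enabled at $c=(p,m)$ if $m\ge\pre(t)$, and then $c\cdot t=(q,m-\pre(t)+\post(t))$. Labelled Petri nets are the systems with one state. Conversely, states can be coded by places without changing the runs.

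We extend $c\cdot t$ and $\lambda$ to $T^*$. Writing $c\cdot\pi$ includes the claim that $\pi$ is enabled at $c$. A transition labelled $\varepsilon$ is \emph{silent}. A \emph{run} is a finite sequence $\rho$ enabled at $c_0$. It \emph{ends} in $c_0\cdot\rho$, and its \emph{observation} is $\lambda(\rho)$. Infinite runs are defined likewise. For $c=(p,m)$ and $u\in\N^d$ we let $c+u=(p,m+u)$ and $c\le c+u$. Systems are monotone: $c\cdot\pi=c'$ implies $(c+u)\cdot\pi=c'+u$.

An \emph{observer} is a complete deterministic transition system over $\Sigma$, possibly infinite, with an initial state and two absorbing states $\bot$ and $\top$. It \emph{gives a verdict} on a word if the word leads to one of these two states.

\begin{definition}\label{def:lang}
Let $X$ be the set of infinite runs of $\cS$ and let $L\subseteq T^\omega$. An observer \emph{monitors $L$ on $\cS$} if the following holds for every finite prefix $\rho$ of an element of $X$.
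\begin{itemize}
\item If $\lambda(\rho)$ leads to $\bot$, then no extension of $\rho$ in $X$ belongs to $L$.
\item If $\lambda(\rho)$ leads to $\top$, then all extensions of $\rho$ in $X$ belong to $L$.
\item There is a prefix $\rho\pi$ of an element of $X$ with a verdict on $\lambda(\rho\pi)$.
\end{itemize}
A \emph{monitor} for $L$ on $\cS$ is a finite observer with these properties.
\end{definition}

For one state, no counters and $T=\Sigma$, this is the notion of \cite{DMW15}. Note that the last condition speaks about runs: the verdict must be attainable from the configuration the system is actually in.

It is convenient to work with a second form of specification. Let $F_+$ and $F_-$ be Presburger sets of configurations, called \emph{goals}. Let $C_+$ (resp.\ $C_-$) be the set of configurations from which $F_+$ (resp.\ $F_-$) can be reached. Its elements are called \emph{positive} (resp.\ \emph{negative}). A configuration may be both. The goals are \emph{exhaustive} if every run ends in $C_+\cup C_-$.

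\begin{definition}\label{def:goal}
A \emph{monitor for the goals} $(F_+,F_-)$ is a finite observer such that every run $\rho$ satisfies:
\begin{description}
\item[(M1)] If $\lambda(\rho)$ leads to $\bot$, then $c_0\cdot\rho\notin C_+$. If it leads to $\top$, then $c_0\cdot\rho\notin C_-$.
\item[(M2)] There is a run $\rho\pi$ with a verdict on $\lambda(\rho\pi)$.
\end{description}
\end{definition}

A \emph{Petri net language} is the set of observations of those runs of a system which end in a given Presburger set. Presburger sets are effectively semilinear. Hence, by silently subtracting an element of the set, one can always reduce to a single final configuration with all counters zero. We use the following results.
\begin{description}
\item[(F1)] It is decidable whether some run ends in a given Presburger set \cite{May84}.
\item[(F2)] The set of configurations from which a given state can be reached is upward closed, and its finitely many minimal elements are computable \cite{ACJT96}.
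\item[(F3)] Given Petri net languages $K_1,K_2$, it is decidable whether they are \emph{separable}, that is, whether some regular language contains $K_1$ and is disjoint from $K_2$ \cite{KM24}.
\end{description}
Until the end of Section~\ref{sec:goals} we fix a system $\cS$ with exhaustive goals, and ``monitor'' refers to Definition~\ref{def:goal}.

\section{Topological properties of configurations}\label{sec:top}

A \emph{point} is an element of $Q\times(\N\cup\{\omega\})^d$. Transitions act on points with the convention $\omega\pm n=\omega$. For a point $\mu$, let $B_n(\mu)$ be the set of points which have the same state as $\mu$, agree with $\mu$ on its finite entries, and are at least $n$ on the other entries. These sets form a basis for the product topology, where $\N\cup\{\omega\}$ is the one-point compactification of $\N$. The space of points is compact.

Transitions are \emph{continuous} in the following sense. If $\pi$ is enabled at $\mu$, then for every $n$ there is $n'$ such that $\pi$ is enabled throughout $B_{n'}(\mu)$ and maps this set into $B_n(\mu\cdot\pi)$. Indeed, it suffices to add to $n$ the total amount consumed by $\pi$.

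A \emph{cycle at $\mu$} is a sequence $\pi$ with $\mu\cdot\pi=\mu$. It may have a nonzero effect on the counters where $\mu$ is $\omega$. Let $H(\mu)$ be the graph of all points reachable from $\mu$, with edges labelled by transitions. We call $\mu$ a \emph{bottom point} if $H(\mu)$ is finite and strongly connected. The next lemma uses the acceleration of Karp and Miller \cite{KM69}.

\begin{lemma}\label{lem:bottom}
Let $\Lambda$ be a nonempty, topologically closed set of points which is closed under successors. Then $\Lambda$ contains a bottom point.
\end{lemma}

\begin{proof}
Choose $\mu\in\Lambda$ with as many entries $\omega$ as possible. Suppose that $H(\mu)$ is infinite. By K\"onig's lemma it contains an infinite path without repetitions. By Dickson's lemma there are $\mu'$ on this path and $\pi$ with $\mu'<\mu'\cdot\pi$. The points $\mu'\cdot\pi^n$ converge to a point of $\Lambda$ with more entries $\omega$, a contradiction. Thus $H(\mu)$ is finite. Every point in one of its terminal strongly connected components is a bottom point. \qed
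\end{proof}

The synchronization argument of \cite[Section 3.2]{DMW15} can be carried out near a bottom point.

\begin{proposition}\label{prop:sync}
Let $\cM$ be a monitor and $\mu$ be a bottom point. There are $j\in\N$ and a cycle $\pi$ at $\mu$ such that $\cM$ gives a verdict on $\lambda(\rho)\lambda(\pi)$ for every run $\rho$ ending in $B_j(\mu)$.
\end{proposition}

\begin{proof}
Let $Z_n$ be the set of states of $\cM$ reached by observations of runs ending in $B_n(\mu)$. These finite sets decrease, so there is $j$ with $Z_n=Z_j$ for all $n\ge j$. Put $Z=Z_j$.

Let $\pi$ be a cycle at $\mu$. By continuity it maps some $B_n(\mu)$ with $n\geq j$ into $B_j(\mu)$. Therefore $\lambda(\pi)$ maps $Z$ into $Z$.

Let $z\in Z$, and let $\rho$ be a run which ends in some $c\in B_j(\mu)$ and whose observation leads to $z$. By (M2), the label of some sequence enabled at $c$ takes $z$ to a verdict. As $c\le\mu$, this sequence is enabled at $\mu$. As $\mu$ is a bottom point, it extends to a cycle $\pi_z$ at $\mu$.

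Start with the empty cycle $\pi$. As long as the image of $Z$ under $\lambda(\pi)$ contains a state $z\notin\{\bot,\top\}$, append $\pi_z$. Each round decreases the number of such states in the image. \qed
\end{proof}

\section{Constructions of monitors and obstructions}\label{sec:obs}

\subsection{The twin system}

Write $x\sim_n y$ if the words $x,y\in\Sigma^*$ lead to the same state in every complete deterministic automaton with at most $n$ states. This is a right congruence of finite index, and $\sim_{n+1}$ refines $\sim_n$. Let $\cD_n$ be the automaton whose states are the classes of $\sim_n$. The set
\[
E_n=\{(c_0\cdot\rho,\;c_0\cdot\rho')\mid \rho,\rho'\text{ are runs with }\lambda(\rho)\sim_n\lambda(\rho')\}
\]
consists of pairs of configurations which $n$ states of memory may confuse. We have $E_{n+1}\subseteq E_n$.

The \emph{twin system} $\cW$ runs two copies of $\cS$ side by side. It has the state set $Q\times Q$ and $2d$ counters. Either one copy takes a silent transition alone, or both copies take transitions carrying the same letter. Thus the two projections of a path of $\cW$ have the same label. Conversely, any two paths of $\cS$ with the same label are the projections of a path of $\cW$.

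We view $E_n$ as a set of configurations of $\cW$. Throughout, $O$ denotes one of the two sets $C_+\times C_-$ and $C_-\times C_+$. We shall often use that
\begin{equation}\label{eq:closed}
\text{in $\cW$, each $E_n$ is closed under successors and $O$ under predecessors.}
\end{equation}

\begin{definition}\label{def:obs}
Let $\nu=(\mu_1,\mu_2)$ be a point of $\cW$, let $\theta$ be a cycle at $\nu$, and let $G$ be the finite graph formed by the points and edges which $\theta$ visits. The triple $(\nu,\theta,O)$ is an \emph{obstruction} if:
\begin{description}
\item[(O1)] $\mu_1$ is a bottom point, and every path in $H(\mu_1)$ is the first projection of a path in $G$.
\item[(O2)] For every $r\ge1$ there is $e\in E_r\cap B_r(\nu)$ with $e\cdot\theta^r\in O$.
\end{description}
\end{definition}

\begin{example}
Take one counter and two states $p,q$, start in $(p,0)$, and label each transition by its name. At $p$ the loop $\mathit{inc}$ increments the counter, and $\#$ leads to $q$. At $q$ the loop $\mathit{dec}$ decrements it. There are two more loops $a,b$ at $q$ without effect, where $a$ needs a positive counter. The property ``infinitely many $a$'s'' corresponds to the goals where $F_-$ contains all configurations and $F_+$ contains all but $(q,0)$.

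An observer that counts can announce $\bot$ at $(q,0)$, and this configuration always stays reachable. Nevertheless $\nu=((q,0),(q,\omega))$, $\theta=(b,b)$ and $O=C_-\times C_+$ form an obstruction. The graph $H((q,0))$ is a single $b$-loop, which gives (O1). Condition (O2) follows from $\mathit{inc}^r\#\mathit{dec}^r\sim_r\mathit{inc}^{r+r!}\#\mathit{dec}^r$.
\end{example}

The rest of this section proves the following characterization.

\begin{theorem}\label{thm:dual}
A system with exhaustive goals has a monitor if and only if it has no obstruction.
\end{theorem}

\subsection{Obstructions exclude monitors}

We need a standard consequence of Euler's theorem.

\begin{lemma}\label{lem:euler}
Let $\gamma$ be a cycle at $\nu$ which visits all vertices and edges of a finite graph $G$. Every path in $G$ starting at $\nu$ extends to a cycle at $\nu$ which, for some $h\ge 1$, uses each edge exactly as often as $\gamma^h$ does.
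\end{lemma}

\begin{proof}
Extend the path to some cycle $\sigma$ at $\nu$ and take $h>|\sigma|$. Subtract the edge multiplicities of $\sigma$ from those of $\gamma^h$. The remaining multigraph is balanced and contains every edge of $G$. So it has an Euler tour starting at $\nu$, which we append to $\sigma$. \qed
\end{proof}

\begin{proposition}\label{prop:sound}
If there is an obstruction, then there is no monitor.
\end{proposition}

\begin{proof}
Let $(\nu,\theta,O)$ be an obstruction with $\nu=(\mu_1,\mu_2)$, and assume that $\cM$ is a monitor with $n$ states. Take $j$ and $\pi$ from Proposition~\ref{prop:sync}, applied to $\mu_1$. By (O1) there is a path $\sigma_1$ in $G$ with first projection $\pi$, starting at a point $\nu'$ with first component $\mu_1$. Let $\sigma_0$ be a path in $G$ from $\nu$ to $\nu'$. By Lemma~\ref{lem:euler}, $\sigma_0\sigma_1$ extends to a cycle $\sigma$ with the same edge multiplicities as some $\theta^h$.

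Choose $r\ge\max(n,h)$ so large that $\sigma$ is enabled throughout $B_r(\nu)$ and $\sigma_0$ maps $B_r(\nu)$ into $B_j(\nu')$. Let $e$ be given by (O2) for this $r$. Then $e\cdot\sigma=e\cdot\theta^h$, and from there $e\cdot\theta^r\in O$ can be reached. By (\ref{eq:closed}),
\[
e\cdot\sigma_0\in E_n\cap B_j(\nu')\qquad\text{and}\qquad e\cdot\sigma_0\sigma_1\in O.
\]
Write $e\cdot\sigma_0=(c_0\cdot\rho,c_0\cdot\rho')$ with $\lambda(\rho)\sim_n\lambda(\rho')$, and let $\pi'$ be the second projection of $\sigma_1$. The observations of the runs $\rho\pi$ and $\rho'\pi'$ lead to the same state of $\cM$. This state is a verdict, because $\rho$ ends in $B_j(\mu_1)$. But one of the two runs ends in $C_+$ and the other in $C_-$. Either verdict contradicts (M1). \qed
\end{proof}

\subsection{Canonical observers and witnesses}

Call a class of $\sim_n$ \emph{ambiguous} if it contains the observation of a run ending in $C_+$ and also the observation of a run ending in $C_-$. The finite observer $\cM_n$ is obtained from $\cD_n$ by replacing each unambiguous class by a verdict. The verdict is $\bot$ if the class contains no observation of a run ending in $C_+$, and it is $\top$ otherwise. The complements of $C_+$ and $C_-$ are closed under successors, so $\cM_n$ satisfies (M1). We examine what happens if all $\cM_n$ violate (M2).

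Let $\mu$ be a bottom point and $H=H(\mu)$. A path in $H$ is \emph{$n$-rich} if it contains every path in $H$ of length at most $n$ as a subpath. Since $H$ is finite and strongly connected, there are $n$-rich cycles at $\mu$ for all $n$.

An \emph{$n$-witness} for $(\mu,O)$ is a finite path of configurations of $\cW$ such that:
\begin{itemize}
\item all its configurations belong to $E_n\cap O$;
\item the first component of each of them lies in $B_n(\mu')$ for some vertex $\mu'$ of $H$;
\item the path in $H$ traced by the first copy is $n$-rich.
\end{itemize}
The vertex $\mu'$ is unique because all vertices of $H$ have $\omega$ in the same positions, so the last condition makes sense. An $n$-witness is a $k$-witness for every $k\le n$. So is each of its subpaths which traces a $k$-rich path.

\begin{lemma}\label{lem:witness}
If there is no monitor, then there are a bottom point $\mu$ and a choice of $O$ such that $(\mu,O)$ has an $n$-witness for every $n$.
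\end{lemma}

\begin{proof}
Call a run $\rho$ \emph{$n$-stuck} if the $\sim_n$-class of $\lambda(\rho\pi)$ is ambiguous for every run $\rho\pi$. As $\cM_n$ violates (M2), there is an $n$-stuck run. Let $Y_n$ be the set of configurations in which $n$-stuck runs end. The sets $Y_n$ are nonempty, decreasing, and closed under successors. Let $\Lambda$ be the intersection of their topological closures. It is nonempty by compactness, and closed under successors by continuity. By Lemma~\ref{lem:bottom} it contains a bottom point $\mu$.

Fix $n$. Let $\pi$ be an $n$-rich cycle at $\mu$ and $w=\lambda(\pi)$. Choose $N$ so large that the following two conditions hold.
\begin{enumerate}
\item Each prefix $\pi_0$ of $\pi$ is enabled throughout $B_N(\mu)$ and maps it into $B_n(\mu\cdot\pi_0)$.
\item For each class $K$ of $\sim_n$, the regular language $Kw$ is accepted by a complete deterministic automaton with at most $N$ states.
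\end{enumerate}
Since $\mu\in\Lambda$, some $N$-stuck run $\rho$ ends in $B_N(\mu)$. Then $\rho\pi$ is a run. The goals are exhaustive, so $\rho\pi$ ends in $C_s$ for a sign $s\in\{+,-\}$. By ambiguity there is a run $\rho''$ ending in $C_{-s}$ with $\lambda(\rho'')\sim_N\lambda(\rho)w$. By the second condition we can write $\rho''=\rho'\pi'$ with $\lambda(\rho')\sim_n\lambda(\rho)$ and $\lambda(\pi')=w$.

Now $\pi$ and $\pi'$ combine to a path of $\cW$ from $(c_0\cdot\rho,c_0\cdot\rho')\in E_n$ into $C_s\times C_{-s}$. By (\ref{eq:closed}) and the first condition, this is an $n$-witness for $(\mu,C_s\times C_{-s})$. One sign occurs for infinitely many $n$, and this sign works for all $n$. \qed
\end{proof}

\subsection{From witnesses to an obstruction}

Witnesses need not resemble the repetition of a cycle. Between two visible letters, the second copy may take arbitrarily many silent steps and may empty and refill its counters. Moreover, the sets $E_n$ are defined by larger and larger systems. We therefore choose the graph $G$ first, by an extremal condition, and only afterwards fix the amount of memory to be defeated.

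\begin{proposition}\label{prop:complete}
If $(\mu,O)$ has an $n$-witness for every $n$, then there is an obstruction.
\end{proposition}

\begin{proof}
\emph{Step 1: the graph.}
A \emph{family} is a sequence $(\tau_n)_{n\ge1}$ where $\tau_n$ is an $n$-witness for $(\mu,O)$. Given a family, let $I$ be the set of counters of $\cW$ which are bounded over all configurations of all $\tau_n$. The \emph{image} of a configuration is the point obtained by putting $\omega$ in all entries outside $I$. The images of the configurations and steps of all $\tau_n$ form a finite graph $G$.

Choose a family such that $I$ is maximal and, subject to this, $G$ is minimal under inclusion. Then:
\begin{equation}\label{eq:extremal}
\text{every family consisting of subpaths of the $\tau_n$ has the same $I$ and $G$.}
\end{equation}
A counter of the first copy belongs to $I$ exactly if it is finite in $\mu$. Hence the first projection of the image of $\tau_n$ is the $n$-rich path which $\tau_n$ traces in $H=H(\mu)$. It follows that the first components of the vertices of $G$ lie in $H$, and that every path in $H$ is the first projection of a path in $G$.

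We claim that for every $m\geq 1$ there is a vertex $\nu$ of $G$ with the following two properties.
\begin{description}
\item[(a)] Some cycle at $\nu$ in $G$ visits all vertices and edges of $G$.
\item[(b)] For every cycle $\sigma$ at $\nu$ in $G$ and every $j$, there is $e\in E_m\cap B_j(\nu)$ with $e\cdot\sigma\in O$.
\end{description}
This suffices. Indeed, one vertex $\nu$ serves for infinitely many $m$. Let $\theta$ be a cycle as in (a). The first component of $\nu$ is a bottom point with graph $H$, so (O1) holds. For (O2), apply (b) with some $m\ge r$, with $\sigma=\theta^r$ and with $j=r$. In the remaining steps we fix $m$ and prove the claim.

\smallskip
\emph{Step 2: amalgamation.}
Build a system with $2d$ counters which works in three phases. In the first phase, two copies of $\cS$ run independently from $c_0$, and each feeds its labels to its own copy of $\cD_m$. When both copies of $\cD_m$ are in the same state, the system may switch to the second phase, where it behaves as $\cW$. It may switch to the third phase at any time. There the two copies run independently again. Finally the system subtracts an element of $F_+\times F_-$ or of $F_-\times F_+$, according to $O$, and enters a final state.

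Call a run \emph{complete} if it ends in the final state with all counters zero. All second-phase configurations on a complete run belong to $E_m\cap O$. For every $n\ge m$ there is a complete run $R_n$ whose second phase is $\tau_n$.

Order the configurations occurring in the $R_n$ by $\le$, and in the second phase require in addition that the entries in $I$ are equal. These entries are bounded, so this is a well-quasi-order. One step is below another if both use the same transition, its source is below the other source, and its target is below the other target. By Higman's lemma there is $n_0$ such that the sequence of steps of $R_{n_0}$ embeds into that of $R_n$ for infinitely many $n$. From now on we consider only these $n$.

Let $R_{n_0}=t_1\cdots t_\ell$ pass through the configurations $e_0,\dots,e_\ell$. The embedding yields a factorization
\[
R_n=\gamma_{n,0}\,t_1\,\gamma_{n,1}\cdots t_\ell\,\gamma_{n,\ell}
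\]
and vectors $z_{n,0},\dots,z_{n,\ell+1}\in\N^{2d}$ such that $\gamma_{n,i}$ leads from $e_i+z_{n,i}$ to $e_i+z_{n,i+1}$. Here $z_{n,0}=z_{n,\ell+1}=0$. If $e_i$ is in the second phase, then $z_{n,i}$ and $z_{n,i+1}$ vanish on $I$.

Take any finite list $n_1,\dots,n_p$, with repetitions allowed, and let $Z_i=z_{n_1,i}+\dots+z_{n_p,i}$. By monotonicity, $\gamma_{n_1,i}\cdots\gamma_{n_p,i}$ leads from $e_i+Z_i$ to $e_i+Z_{i+1}$. Joining these paths by $t_1,\dots,t_\ell$ shows:
\begin{equation}\label{eq:amalg}
\text{some complete run passes through all $e_i+Z_i$ and all $e_i+Z_{i+1}$.}
\end{equation}

\smallskip
\emph{Step 3: a rich gap.}
Each phase switch occurs exactly once in a complete run, so the embedding matches the switches. Thus $\tau_n$ consists of those $\gamma_{n,i}$ for which $e_i$ is in the second phase, separated by single steps. There are at most $\ell$ separating steps.

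Given $k$, let $\pi$ be a $k$-rich cycle in $H$. For large $n\geq k$ the path traced by $\tau_n$ contains $\pi^{\ell+1}$. Each separating step interrupts at most one of these $\ell+1$ copies of $\pi$. Hence some $\gamma_{n,i}$ of the second phase is a $k$-witness. One index $i$ works for infinitely many $k$, and so for all $k$. Fix it, put $c=e_i$, and let $\nu$ be the image of $c$.

We have obtained a family $(\gamma_k)_{k\ge1}$, taken from the paths $\gamma_{n,i}$, where $\gamma_k$ leads in $\cW$ from $c+u_k$ to $c+v_k$. The vectors $u_k,v_k\in\N^{2d}$ vanish on $I$. By (\ref{eq:extremal}), every counter outside $I$ is unbounded on this family, and the images of the $\gamma_k$ cover $G$. These images are cycles at $\nu$. So the image of some finite concatenation $\gamma$ of the $\gamma_k$ visits all of $G$. This proves (a).

Let $P$ be the additive monoid generated by the pairs $(u_k,v_k)$. From (\ref{eq:amalg}) we get
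\begin{equation}\label{eq:P}
c+u\in E_m\quad\text{and}\quad c+v\in O\qquad\text{for all }(u,v)\in P.
\end{equation}
The effect of $\gamma$ on the counters is $v'-u'$ for some $(u',v')\in P$.

\smallskip
\emph{Step 4: raising all counters outside $I$.}
Here we use an exchange argument of Leroux \cite{Ler12}. For $u,v\in\N^{2d}$ write $u\curvearrowright v$ if $c+v$ is reachable from $c+u$ in $\cW$. This relation is reflexive and transitive. By monotonicity it is compatible with addition.

Consider a counter outside $I$. It is unbounded on the family $(\gamma_k)$. By Dickson's lemma there are configurations $g$ on some $\gamma_k$ and $g+\delta$ on some $\gamma_{k'}$, where $\delta\in\N^{2d}$ vanishes on $I$ and is positive on that counter. Split $\gamma_k=\alpha\beta$ at $g$ and $\gamma_{k'}=\alpha'\beta'$ at $g+\delta$. Then
\begin{align*}
c+u_{k'}+u_k&\xrightarrow{\ \alpha'\ }g+\delta+u_k\xrightarrow{\ \beta\ }c+(u_k+v_k+\delta)\\
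&\xrightarrow{\ \alpha\ }g+\delta+v_k\xrightarrow{\ \beta'\ }c+v_{k'}+v_k .
\end{align*}
Adding these relations over all counters outside $I$, we find $(u,v)\in P$ and a vector $z$ with $u\curvearrowright z\curvearrowright v$, such that $z$ is zero on $I$ and positive everywhere else.

\smallskip
\emph{Step 5: proof of (b).}
Let $\sigma$ be a cycle at $\nu$ in $G$. By Lemma~\ref{lem:euler} it extends to a cycle $\sigma\sigma'$ in $G$ with effect $h(v'-u')$ for some $h$. As $k$ grows, the configurations $c+kz+hu'$ converge to $\nu$. So we can choose $k$ such that $e=c+kz+hu'$ lies in $B_j(\nu)$ and enables $\sigma\sigma'$. Then $e\cdot\sigma\sigma'=c+kz+hv'$.

The pair $(ku+hu',\,kv+hv')$ belongs to $P$, and
\[
ku+hu'\curvearrowright kz+hu',\qquad kz+hv'\curvearrowright kv+hv'.
\]
By (\ref{eq:P}) and (\ref{eq:closed}) we conclude that $e\in E_m$ and $e\cdot\sigma\in O$. \qed
\end{proof}

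Proposition~\ref{prop:sound}, Lemma~\ref{lem:witness} and Proposition~\ref{prop:complete} together prove Theorem~\ref{thm:dual}.

\section{Deciding the existence of a monitor}\label{sec:dec}

\subsection{Decidability for Presburger goals}\label{sec:goals}

Condition (O2) quantifies over all $r$. It can nevertheless be expressed as a single instance of separability.

\begin{lemma}\label{lem:O2}
Given $(\nu,\theta,O)$, it is decidable whether (O2) holds.
\end{lemma}

\begin{proof}
Let $\nu=(\mu_1,\mu_2)$ and $O=C_{s_1}\times C_{s_2}$, and let $\theta_1,\theta_2$ be the projections of $\theta$. For $i=1,2$ and $r\ge1$ put
\[
K_i(r)=\{\lambda(\rho)\mid c_0\cdot\rho\in B_r(\mu_i)\text{ and }c_0\cdot\rho\,\theta_i^{\,r}\in C_{s_i}\}.
\]
These languages decrease as $r$ grows. Condition (O2) says that for every $r$ there are $x\in K_1(r)$ and $y\in K_2(r)$ with $x\sim_r y$. With new letters $a,b$, define
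\begin{align*}
L_1&=\{x\,a^rb^r\mid r\ge1,\ x\in K_1(r)\},\\
L_2&=\{y\,a^rb^{r'}\mid r'>r\ge1,\ y\in K_2(r)\}.
\end{align*}

Both are effectively Petri net languages. A system for $L_i$ simulates $\rho$ on two copies of the counters and then freezes one copy, together with the current state. On the other copy it repeats $\theta_i$, hiding its labels and emitting one $a$ per round, and then continues silently with arbitrary transitions. At the end it emits $b$'s. Two further counters record the numbers $r$ and $r'$ of $a$'s and $b$'s. The final condition says that $r\geq 1$, that the frozen copy lies in $B_r(\mu_i)$, that the other copy lies in $F_{s_i}$, and that $r'=r$, respectively $r'>r$. This is a Presburger condition.

Suppose that (O2) holds, and consider a complete deterministic automaton with $n$ states. Choose $x\in K_1(n)$ and $y\in K_2(n)$ with $x\sim_n y$. The words $xa^nb^n\in L_1$ and $ya^nb^{n+n!}\in L_2$ lead to the same state. Thus $L_1$ and $L_2$ are not separable.

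Suppose that (O2) fails for $r=n$. Let $R$ be the union of the $\sim_n$-classes which meet $K_1(n)$. For all $r\ge n$ it contains $K_1(r)$ and is disjoint from $K_2(r)$. Hence the regular language
\[
Ra^na^*b^*\ \cup\ \bigcup_{1\le r<n}\Sigma^*a^rb^r
\]
separates $L_1$ from $L_2$. The lemma now follows from (F3). \qed
\end{proof}

\begin{theorem}\label{thm:main}
The following problem is decidable.
\begin{itemize}
\item {\bf Input:} A system $\cS$ with exhaustive Presburger goals $(F_+,F_-)$.
\item {\bf Question:} Is there a monitor for $(F_+,F_-)$?
\end{itemize}
If the answer is yes, then a monitor can be computed.
\end{theorem}

\begin{proof}
We can test whether a given finite observer $\cM$ is a monitor. The product of $\cS$ and $\cM$ is again a system. As verdicts are absorbing, (M1) says that no run of the product ends in $F_+\times\{\bot\}$ or in $F_-\times\{\top\}$. This is decidable by (F1). By (F2), the configurations of the product from which no verdict can be reached form a computable Presburger set. Condition (M2) says that no run ends there, and (F1) applies again.

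The obstructions are recursively enumerable. Given $(\nu,\theta,O)$, explore $H(\mu_1)$. If the exploration ends, then (O1) amounts to a test for strong connectivity and an inclusion test for finite automata. Lemma~\ref{lem:O2} deals with (O2).

Search for a monitor and for an obstruction in parallel. By Theorem~\ref{thm:dual} exactly one of the two searches succeeds. \qed
\end{proof}

\subsection{Decidability for $\omega$-regular properties}

\begin{theorem}\label{thm:omega}
The following problem is decidable.
\begin{itemize}
\item {\bf Input:} A system $\cS$ and an $\omega$-regular language $L\subseteq T^\omega$.
\item {\bf Question:} Is there a monitor for $L$ on $\cS$?
\end{itemize}
If the answer is yes, then a monitor can be computed.
\end{theorem}

\begin{proof}
Take the product of $\cS$ with a complete deterministic parity automaton for $L$. This changes neither the runs nor their labels. Let $F_+$ (resp.\ $F_-$) be the set of configurations which enable an infinite sequence satisfying (resp.\ violating) the parity condition. Both sets are upward closed and closed under predecessors.

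By a theorem of Valk and Jantzen \cite{VJ85}, the minimal elements of an upward closed set are computable if one can decide, for each point $\mu$, whether the set contains a configuration below $\mu$. To decide this, add an initial phase which produces an arbitrary configuration in $B_0(\mu)$. Then ask for an infinite run which leaves that phase and satisfies (resp.\ violates) the parity condition. The existence of an infinite run in a given $\omega$-regular language is decidable \cite{Hab97}. So $F_+$ and $F_-$ are computable Presburger sets.

If $c_0\notin F_+\cup F_-$, then there is no infinite run and every finite observer is a monitor. Otherwise we confine the system to $F_+\cup F_-$. Replace each transition $t$ by copies, one for each minimal element $(q,m)$ of $F_+\cup F_-$ where $q$ is the target state of $t$. In this copy, add the componentwise maximum of $0$ and $m-\post(t)$ to both $\pre(t)$ and $\post(t)$. The copy has the same label and effect as $t$. It is enabled exactly if $t$ is enabled and leads to a configuration above or equal to $(q,m)$.

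Up to the names of the copies, the runs of the new system are the finite prefixes of the infinite runs of $\cS$. The goals are exhaustive, and $C_\pm=F_\pm$. Hence the monitors for these goals are exactly the monitors for $L$ on $\cS$, and Theorem~\ref{thm:main} applies. \qed
\end{proof}

\begin{remark}
The theorem remains true if deadlocks count as behaviours. In Definition~\ref{def:lang}, let $X$ also contain the runs after which no transition is enabled, and let $L$ be the union of an $\omega$-regular language and a regular subset of $T^*$. Include a deterministic automaton for the finite part in the product. Add each deadlocked configuration to $F_+$ or to $F_-$, according to the state of that automaton. These goals are Presburger, and they are exhaustive without any confinement.
\end{remark}

\subsection{Decidability for population protocols}

A system is \emph{conservative} if each transition preserves the sum of the counters. Population protocols are of this kind: each counter holds the number of agents in one local state. We now replace $c_0$ by a nonempty Presburger set of initial configurations, and we assume that no deadlock is reachable from it. A \emph{random scheduler} assigns to each configuration a probability distribution which gives positive weight to exactly the enabled transitions.

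An observer \emph{determines $L$ almost surely} if, from every initial configuration, the following event has probability one: a verdict is given, and it is $\top$ if and only if the infinite run belongs to $L$. The point is that one observer has to serve all population sizes.

\begin{theorem}\label{thm:pop}
Given a conservative system, a nonempty Presburger set of initial configurations from which no deadlock is reachable, and an $\omega$-regular $L\subseteq T^\omega$, it is decidable whether some finite observer determines $L$ almost surely. The answer is the same for all random schedulers.
\end{theorem}

\begin{proof}
Take the product with a complete deterministic parity automaton for $L$. Each configuration reaches only finitely many others. Let $F_+$ (resp.\ $F_-$) be the union of those terminal strongly connected components of the configuration graph whose set of states satisfies (resp.\ violates) the parity condition. Mutual reachability in a Petri net is effectively Presburger \cite{EGLM17}. The component of $c$ is terminal if and only if every successor of a configuration mutually reachable with $c$ is again mutually reachable with $c$. The states occurring in the component are definable as well. So the goals are effectively Presburger, and they are exhaustive.

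Fix an initial configuration and a finite observer. Together with the scheduler they form a finite Markov chain. Hence a verdict is given almost surely if and only if a verdict stays reachable after every run, which is (M2). Almost every infinite run enters a terminal component and visits all its configurations infinitely often. So, after a run $\rho$, the language $L$ has positive probability exactly if $\rho$ ends in $C_+$, and its complement has positive probability exactly if $\rho$ ends in $C_-$. Thus wrong verdicts have probability zero if and only if (M1) holds.

Finally, add a silent phase which generates an arbitrary initial configuration. It chooses a linear set, adds its base and any number of its periods, and may then stop at any time. Runs inside this phase have the empty observation and can be completed to an initial configuration, so they impose no new condition. Theorem~\ref{thm:main} applies. \qed
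\end{proof}

\section{Hardness and undecidability}\label{sec:lower}

\subsection{Lower bounds for monitors}

\begin{proposition}
The problem in Theorem~\ref{thm:omega} is Ackermann-hard, even if each transition is labelled by its own name.
\end{proposition}

\begin{proof}
It is Ackermann-hard to decide whether a configuration $(q_f,0)$ is reachable \cite{CO21,Ler21}. Add two states $p$ and $\mathit{ok}$. Add a transition from each old state to $\mathit{ok}$, and one from $q_f$ to $p$. For each counter, add a transition from $p$ to $\mathit{ok}$ which decrements it. Add loops $a,b$ at $p$ and $a'$ at $\mathit{ok}$. Let $L$ say that $a$ or $a'$ occurs infinitely often.

If $(q_f,0)$ is unreachable, then $\mathit{ok}$ always stays reachable, and announcing $\top$ on $a'$ yields a monitor. Otherwise some run ends in $(p,0)$. Its continuations are exactly the words in $\{a,b\}^\omega$, so no verdict can ever be given on them. \qed
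\end{proof}

\begin{remark}\label{rem:sep}
Every algorithm for Theorem~\ref{thm:main} also decides separability. Let $K_1,K_2$ be accepted by systems in a final state with all counters zero. Choose silently between the two systems, and let a new letter $\#$ lead from the final state of the $i$-th one to a new state $p_i$. Let a new letter $\mathit{exit}$ lead to a sink from every state, except that from $p_2$ it has to decrement some counter. Put $F_+=\{(p_1,0)\}$ and let $F_-$ contain all configurations.

Then $\top$ is never allowed, and $\bot$ is always allowed after $\mathit{exit}$. The only runs which neither contain $\mathit{exit}$ nor can be continued by it end in $(p_2,0)$. So a monitor must announce $\bot$ on $K_2\#$ and must not do so on $K_1\#$. Conversely, a regular language containing $K_2$ and disjoint from $K_1$ tells a monitor what to do on reading $\#$.
\end{remark}

\subsection{Undecidability for infinite observers and for resets}

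The next construction is a restartable version of the classical method behind the undecidability of inclusion for Petri net languages \cite{Hac76}: one net simulates a counter machine without checking zero tests, and another net detects the errors.

\begin{theorem}\label{thm:undec}
Given a system $\cS$ with two counters and no silent transitions, and an $\omega$-regular language $L$, it is undecidable whether some observer, finite or not, monitors $L$ on $\cS$.
\end{theorem}

\begin{proof}
Consider a deterministic two-counter machine started with empty counters. The system $\cG$ has the states of the machine and one more state $p$, in which it starts with empty counters. Its transitions, each labelled by its own name, are:
\begin{itemize}
\item the instructions of the machine, where zero tests are always enabled;
\item a transition to $p$ from every state of the machine, called an abort;
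\item a transition $\mathit{halt}$ from the halting state to $p$;
\item two loops at $p$, each decrementing one counter;
\item a transition $\mathit{start}$ from $p$ to the initial state of the machine.
\end{itemize}

The system $\cG'$ is a copy of $\cG$ with the same labels and an additional flag. The transition $\mathit{start}$ clears the flag, and $\mathit{halt}$ requires it to be set. Each zero test has an extra copy which requires the tested counter to be positive and sets the flag. Likewise, $\mathit{start}$ has two extra copies, each of which requires one counter to be positive and sets the flag. Extra copies keep their label and do not change the counters. Finally, a new letter $\mathit{exit}$ leads from every state of $\cG'$ to a sink with an $\mathit{exit}$-loop.

The system $\cS$ begins with one of two transitions, both labelled $\#$, which lead into $\cG$ and $\cG'$, respectively. Let $L$ say that the transition into $\cG'$ is taken. Every run extends to an infinite one.

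Suppose that the machine halts, and let $w$ be its sequence of instructions. Let the observer announce $\top$ on $\mathit{exit}$, and $\bot$ as soon as a nonempty observation is not that of a run through $\cG'$. Both verdicts are correct. In $\cG'$ the verdict $\top$ is always reachable. In $\cG$ we can go to $p$, empty the counters, and take $\mathit{start}\,w\,\mathit{halt}$. A run through $\cG'$ with the same observation would have the same counter values. Its flag would be clear after $\mathit{start}\,w$, so it could not take $\mathit{halt}$. Thus $\bot$ is always reachable in $\cG$.

Suppose that the machine does not halt. Consider an occurrence of $\mathit{halt}$ in a run through $\cG$. Either the last $\mathit{start}$ before it was taken with a positive counter, or some zero test since then was taken on a positive counter. So $\cG'$ can produce every observation of $\cG$ by setting the flag whenever possible. No correct verdict can then be given on any run through $\cG$. \qed
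\end{proof}

\begin{corollary}
If transitions may reset counters to zero, then the existence of a (finite) monitor is undecidable, already for two counters.
\end{corollary}

\begin{proof}
In the construction above, let $\mathit{start}$ reset both counters and omit its extra copies. If the machine halts, a finite automaton can announce $\top$ on $\mathit{exit}$ and $\bot$ on the factor $\mathit{start}\,w\,\mathit{halt}$. The other case is unchanged. \qed
\end{proof}

\subsection{Undecidability for pushdown systems}

Definition~\ref{def:lang} applies to any labelled transition system. Call a pushdown system \emph{deterministic} if it has no silent steps and each configuration has at most one step for each letter.

\begin{proposition}
For deterministic pushdown systems and $\omega$-regular properties, the existence of a monitoring observer is decidable. The existence of a (finite) monitor is undecidable, even for the property ``the letter $a$ occurs''.
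\end{proposition}

\begin{proof}
The observation determines the run. So an observer exists if and only if every prefix of an infinite run extends to such a prefix whose infinite continuations lie all inside or all outside $L$. After a product with a deterministic parity automaton, this is a monadic second-order property of a pushdown graph. Such properties are decidable \cite{MS85}.

Kopczy\'nski \cite{Kop16} proved that regular separability of two visibly pushdown languages $K_1,K_2$ over a common pushdown alphabet is undecidable. Disjointness is decidable, so we may assume that they are disjoint. One complete deterministic visibly pushdown automaton can record membership in both languages in its state.

Let $a,b,f,\$,\#$ be new letters. Our system reads $f^n\$$ for an arbitrary $n$, pushing $n$ symbols and a marker. It then reads a word $y$, simulating the automaton above the marker, and reads $\#$. If $y\in K_1$, it pops its stack, reading one $b$ per symbol, and continues with $a^\omega$. If $y\in K_2$, it continues with $b^\omega$. Otherwise it continues with $a^\omega$.

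Let $R$ be regular with $K_2\subseteq R$ and $R\cap K_1=\emptyset$. Announcing $\top$ on $a$ and $\bot$ on $f^*\$R\#b$ yields a monitor.

Conversely, given a monitor with $n$ states, let $R$ be the regular set of words $y$ such that $f^n\$y\#b^n$ leads to $\bot$. For $y\in K_2$ the only continuation of $f^n\$y\#$ is $b^\omega$. The monitor must reach $\bot$ on it, and does so within $n$ steps. For $y\in K_1$ the word $f^n\$y\#b^n$ extends to an infinite run containing $a$. Hence $R$ contains $K_2$ and is disjoint from $K_1$. \qed
\end{proof}

\section{Conclusion and outlook}

For a partially observed Petri net and an $\omega$-regular property of its runs, one can compute either a finite monitor or a finite reason why none exists. No such procedure is possible for observers with unbounded memory. The finiteness requirement in the definition of \cite{DMW15} is therefore more than a convenience for implementation. It provides the synchronizing words on which our decision procedure rests.

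The exact complexity remains open. Our algorithm consists of two unbounded searches, and the compactness argument gives no estimate for the size of an obstruction. An Ackermannian bound on that size would be the natural route to a matching upper bound.

Two extensions seem worth studying. One is almost sure monitoring for nets which are not conservative, where a verdict may stay reachable forever and still be missed with positive probability. The other is the distributed setting, in which several finite observers each see a part of the run.

\end{document}
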